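# Higher order conditions and the optimal sample fraction for definable models

Claude

*Autonomous unpublished manuscript*

Let $X$ be a function of finitely many random variables, where the function and the joint density are definable in $\mathbb R_{\rm an,exp}$ (for instance, built from algebraic operations, exp, log and inequalities). We prove that $X$ is in an extreme-value domain of attraction if and only if a fractional moment is finite. Suppose that this holds and that the tail is not asymptotic to a multiple of a generalized Pareto tail. Then the regularity conditions of second, third and every higher order hold automatically, with slowly varying bias. The best intermediate number of order statistics for Pickands' estimator, under truncated squared error, is then $(\log n)^{\kappa+o(1)}$ with $1\le\kappa\le5$. For tails of generalized Pareto type, second order behaviour is obtained only in a smaller class of models and for non-zero index.

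*Mathematics Subject Classification:* 62G32, 60G70, 03C64

*Key Words & Phrases:* extreme-value index, third order condition, sample fraction, o-minimal structure

## 1. Introduction

Let $X_1,X_2,\dots$ be independent copies of a random variable $X$ with distribution function $F$ and right endpoint $x^*$. Put $Q(x):=F^{\leftarrow}(1-e^{-x})$. Then $F$ is in the domain of attraction with index $\gamma\in\mathbb R$ if and only if, for some positive function $a$ and all real $u$,

$$\lim_{x\to\infty}\frac{Q(x+u)-Q(x)}{a(x)}=\frac{e^{\gamma u}-1}{\gamma}.\tag{1.1}$$

Pickands' estimator of $\gamma$ is

$$\hat\gamma_{n,k}:=\frac1{\log2}\log\frac{X_{(n-k+1,n)}-X_{(n-2k+1,n)}}{X_{(n-2k+1,n)}-X_{(n-4k+1,n)}}.\tag{1.2}$$

Its asymptotic variance is $Z(\gamma)/k$, where $Z(\gamma):=\gamma^2(2^{2\gamma+1}+1)/\{2(2^\gamma-1)\log2\}^2$. At $\gamma=0$ these expressions are read by continuity.

DE HAAN and DEKKERS (1989) studied the best choice of $k$ and found two regimes. In their first case the bias varies slowly and dominates at the optimum. With $U(t):=Q(\log t)$ and $R:=\log Q$, the second and third order conditions for this case are

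$$t^{1-\gamma}U'(t)\in\pm\Pi,\tag{1.3}$$

$$R''/R'\to0,\qquad (R''/R')(\log t)\in\pm\Pi.\tag{1.4}$$

Here $h\in\pm\Pi$ means that $\{h(tx)-h(t)\}/a(t)\to\pm\log x$ for some positive $a$. In their second case the density is a power function up to a polynomially small remainder, and bias and standard deviation are comparable.

They acknowledge that (1.4) is difficult to check, but argue that it describes what one usually meets. Later work depends on the same belief. Data-driven choices of $k$ assume second order conditions (DREES and KAUFMANN (1998), DANIELSSON et al. (2001)), and the analysis of bias corrections uses third order ones (see FRAGA ALVES et al. (2006) for these conditions).

If $F$ has an elementary formula, the conditions can be checked by differentiation. But the distribution function of a portfolio or a test statistic is a multiple integral, and such models have been treated one family at a time. Examples are convolutions (GELUK et al. (1997)), homogeneous functions of normal vectors (HASHORVA et al. (2015)) and signed sums of lognormal variables (GULISASHVILI and TANKOV (2016)). The last two papers obtain explicit constants under non-degeneracy assumptions. We prove a general theorem that needs no such assumptions.

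Fix a polynomially bounded o-minimal expansion $\mathbb R_0$ of the real field in which $\exp|_{[0,1]}$ is definable. Call its sets and functions *basic*, and call those of $(\mathbb R_0,\exp)$ *definable*. Real parameters are allowed.

The reader may take $\mathbb R_0=\mathbb R_{\rm an}$, whose basic functions are the (globally) subanalytic ones. Then polynomials, exp, log, real powers and analytic functions on compact boxes are definable. So is everything obtained from them by finitely many compositions, inversions, case distinctions and suprema over real variables. For the larger structure of VAN DEN DRIES and SPEISSEGGER (2000), the normal distribution function and the gamma function on $(0,\infty)$ are definable as well.

A *definable model* is a random variable or vector $X=\varphi(W)$, where $\varphi$ and the Lebesgue density of $W\in\mathbb R^d$ are definable. The components of $W$ may be dependent, and $\varphi$ need not be continuous. Lattice laws with infinite support are not covered, nor in general are infinite series.

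Put $Y:=\max(X,0)$ if $x^*=\infty$, and $Y:=1/(x^*-X)\in(0,\infty]$ otherwise. Our moment condition is

$$EY^\delta<\infty\quad\text{for some }\delta>0.\tag{1.5}$$

Call $F$ *Pareto-equivalent* if, as $t\uparrow x^*$, the tail $1-F(t)$ is asymptotic to $ct^{-\alpha}$ or $ce^{-\alpha t}$ (with $x^*=\infty$), or to $c(x^*-t)^\alpha$ (with $x^*<\infty$), for some $c,\alpha>0$. For definable models we prove the following.

* Condition (1.5) is necessary and sufficient for (1.1). A vector whose components satisfy (1.5) is in a multivariate domain of attraction (Section 2).
* If (1.5) holds and $F$ is not Pareto-equivalent, the conditions of the first case hold to every order. This includes (1.3) and, for $\gamma\ge0$ and $x^*>0$, (1.4). Under squared error truncated at 1, the best $k\in[\log n,n/\log n]$ for (1.2) is $(\log n)^{\kappa+o(1)}$, and the possible values of $\kappa$ are exactly $[1,5]$ (Section 3).
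* Suppose (1.5) holds, $\gamma\ne0$, $F$ is Pareto-equivalent and the model is subanalytic up to an exponential weight. Then either the conditions of the second case hold or the remainder is smaller than every power (Section 4).

For other Pareto-equivalent definable models we prove no second order condition. Section 5 contains examples.

The main analytic fact is Theorem 2.1: the tail of a definable model is asymptotic to a definable function, and *this relation may be differentiated any number of times*. For subanalytic integrands much more is known, by COMTE, LION and ROLIN (2000) and CLUCKERS and MILLER (2011), but that class does not contain the normal density. KAISER (2005) studies convergence of definable integrals. KAISER and RUPPERT (2017) study Gaussian integrals over subanalytic sets. Our Lemma 2.2 adapts to families the asymptotic integration in Hardy fields of finite rank (ROSENLICHT (1983)). Its rank bound is a form of the Wilkie inequality (VAN DEN DRIES (1997)).

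## 2. Tails of definable models

We use $C^r$ cell decomposition, uniform finiteness and definable choice freely (VAN DEN DRIES (1998)). A definable germ at $\infty$ is eventually $C^r$ and monotone, so it has a limit in $[-\infty,\infty]$. In particular, an integrable definable germ tends to 0. Also, l'Hôpital's rule can be reversed: if $g\sim h$ are definable and tend to $0$ or $\pm\infty$, then $g'\sim h'$.

A *bounded integral* is a function $\beta(t)=\int_{(0,1)^d}w(t,u)\,du$ with $w$ bounded and definable. By dominated convergence it has a limit $\beta(\infty)$. Let $\mathcal B$ be the set of germs $\Psi(\beta_1,\dots,\beta_k)$, where the $\beta_i$ are bounded integrals and $\Psi$ is $C^\infty$ near $(\beta_1(\infty),\dots,\beta_k(\infty))$. It is an algebra containing all bounded definable germs. Write

$$\phi\simeq g$$

if $g$ is a non-zero definable germ, $\phi/g\in\mathcal B$ and $\phi/g\to1$.

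**THEOREM 2.1.** *(i) Let $f\ge0$ be definable on $\mathbb R\times\mathbb R^d$, and let $I(t):=\int f(t,z)\,dz$ be finite and positive for large $t$. Then $I\simeq g$ for some $g$.*

*(ii) If $\phi\simeq g$ and $g$ tends to $0$ or $\pm\infty$, then $\phi$ is eventually $C^1$ and $\phi'\simeq g'$.*

*In particular, if $I\to0$ in (i), then $I^{(r)}\sim g^{(r)}$ for every $r$.*

REMARK. Asymptotic equivalence alone says nothing about higher order conditions. The tail $e^{-t^2}(1+t^{-1}\sin t^2)$ is asymptotic to a definable one, but its $Q''$ changes sign infinitely often.

### 2.a. Integration

We need two published results.

**(A)** The structure $(\mathbb R_0,\exp)$ is o-minimal. Every definable function is given, on each of finitely many definable pieces, by a finite composition of basic functions, exp and log. See VAN DEN DRIES and SPEISSEGGER (2000), Theorem B, and for $\mathbb R_{\rm an}$ also VAN DEN DRIES, MACINTYRE and MARKER (1994).

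**(B)** If $h:\mathbb R^{k}\times\mathbb R\to\mathbb R$ is basic, then $\mathbb R^{k+1}$ is covered by finitely many basic sets on each of which

$$h(z,y)=a(z)\,|y-\zeta(z)|^\lambda\,u(z,y),\qquad y\ne\zeta(z),\qquad \tfrac12\le u\le2,$$

with $a,\zeta$ basic and $\lambda$ real. See VAN DEN DRIES and SPEISSEGGER (2002), Theorem 2.1.

Call a definable subset of $\mathbb R^m\times\mathbb R$ *thin* if its fibres over $\mathbb R^m$ are finite.

**LEMMA 2.2.** *Let $f(t,x)$ be definable on $\mathbb R^m\times\mathbb R$. Then $\{f>0\}$ is covered by a thin set and finitely many sets*

$$S_G:=\{f>0,\ \partial_xG\text{ exists},\ \tfrac12\le\partial_xG/f\le2\}$$

*with $G$ definable.*

PROOF. Suppose not. Then some ultrafilter $\mathcal U$ of definable subsets of $\mathbb R^{m+1}$ contains $\{f>0\}$ but contains no thin set and no $S_G$.

Identify definable functions that agree on a set of $\mathcal U$. This gives an ordered field $K\supset\mathbb R$, on which definable functions act by composition. Since thin sets are negligible, $h':=\partial_xh$ is a well-defined derivation of $K$. Put $h^\dagger:=h'/h$, and let $K_0$ be the subfield of functions of $t$ alone.

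In $K$, write $a\preceq b$ if $|a|\le C|b|$ for some real $C$, and $a\prec b$ if $|a|<\delta|b|$ for all real $\delta>0$. Write $a\asymp b$ if $a\preceq b\preceq a$, and $a\sim b$ if $a-b\prec b$. Call $y\ne0$ *new* if $y\not\asymp c$ for all $c\in K_0$. Every element $\asymp1$ is $\sim$ a real number, so a non-zero element that is not new is $\sim$ an element of $K_0$.

We shall find $G\in K$ with $G'\sim f$. Then $S_G\in\mathcal U$, a contradiction.

*Step 1. If $y$ is new and $h\preceq1$, then $h'\prec y^\dagger$. In particular $y^\dagger\neq0$.*

Otherwise $|h'|\ge\delta|y^\dagger|$ and $|h|\le C$ on a set of $\mathcal U$. We may take this set to be a cell with interval fibres on which $y\neq0$, both functions are $C^1$ in $x$, and $h$ is monotone in $x$. On each fibre $\log|y|$ then varies by at most $2C/\delta$. Choose a point $c(t)$ definably in each fibre. Then $y\asymp y(t,c(t))\in K_0$, so $y$ is not new.

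*Step 2. The element $f$ lies in a subfield $K_r\supset K_0$ that is closed under differentiation and whose non-zero elements are all $\asymp c\,z_1^{\lambda_1}\cdots z_r^{\lambda_r}$. Here $c\in K_0$, the $\lambda_i$ are real, and $z_1,\dots,z_r$ are fixed positive elements of $K$.*

By (A) there is a tower $K_0\subset K_1\subset\dots\subset K_r$ with $f\in K_r$, where $K_i$ is the closure of $K_{i-1}\cup\{e_i\}$ under basic functions. Here $e_1=x$, and each later $e_i$ is the exponential or logarithm of an element of $K_{i-1}$.

Suppose $K_{i-1}$ is closed under differentiation. Then $e_i'\in K_i$. Write an element of $K_i$ as $h(b_1,\dots,b_k)$ with $h$ basic, $b_j\in K_{i-1}\cup\{e_i\}$ and $k$ minimal. Take a basic $C^1$ cell decomposition for $h$. On a set of $\mathcal U$ the tuple $b$ lies in one cell. This cell is open, since otherwise some $b_j$ would be a basic function of the others. The chain rule now gives $h(b)'\in K_i$.

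By (B), every non-zero element of $K_i$ is $\asymp a|e_i-\zeta|^\lambda$ with $a,\zeta\in K_{i-1}$. If some non-zero $e_i-\zeta_0$, with $\zeta_0\in K_{i-1}$, is not $\asymp$ any element of $K_{i-1}$, put $z_i:=|e_i-\zeta_0|$. Otherwise put $z_i:=1$. In the former case the two terms of

$$e_i-\zeta=(e_i-\zeta_0)+(\zeta_0-\zeta)$$

have different orders. So in both cases $e_i-\zeta$ is $\asymp z_i$ or $\asymp$ an element of $K_{i-1}$. Induction on $i$ completes the step.

*Step 3. If $K_r$ has new elements, then one of them, $y$, satisfies $y^\dagger\preceq z^\dagger$ for all new $z\in K_r$.*

Otherwise there are new $y_0,\dots,y_r\in K_r$ with $y_0^\dagger\succ\dots\succ y_r^\dagger$. By Step 2 and linear algebra,

$$h:=c^{-1}\prod_{i=0}^r|y_i|^{\mu_i}\asymp1$$

for some $c\in K_0$ and real $\mu_i$, not all zero. If $j$ is the first index with $\mu_j\ne0$, then $h'\asymp h^\dagger=\sum\mu_iy_i^\dagger\asymp y_j^\dagger$. This contradicts Step 1.

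*Step 4. Construction of $G$.*

If $K_r$ has no new element, then $f\sim c\in K_0$ and we take $G=cx$. Otherwise take $y$ from Step 3 and put $g:=f/y^\dagger\in K_r$. If $g\sim c\in K_0$, take $G=c\log|y|$. If $g$ is new, then $h:=y^\dagger/g^\dagger\preceq1$, and $G:=gh$ satisfies

$$G'=gy^\dagger+gh'\sim gy^\dagger=f$$

by Step 1. ∎

**LEMMA 2.3.** *Let $f\ge0$ be definable on $\mathbb R^m\times\mathbb R^d$. There are definable maps*

$$g:\mathbb R^m\to[0,\infty],\qquad T:\mathbb R^m\times(0,1)^d\to\mathbb R^d,\qquad w:\mathbb R^m\times(0,1)^d\to[2^{-d},2^d]$$

*such that $g(t)=\infty$ exactly when $\int f(t,z)\,dz=\infty$. If $g(t)<\infty$, then for all bounded Borel $h$*

$$\int f(t,z)h(z)\,dz=g(t)\int_{(0,1)^d}w(t,u)\,h(T(t,u))\,du.\tag{2.1}$$

PROOF. Let $d=1$. By Lemma 2.2, up to a thin set, $\{f>0\}$ is a finite disjoint union of cells with interval fibres $(a_i(t),b_i(t))$. On the $i$-th cell there is a definable $G_i$, of class $C^1$ in $x$, with $\frac12\le f/\partial_xG_i\le2$. Let $g_i(t)$ be the increment of $G_i$ over the fibre (zero for an empty fibre), and let $g:=\sum g_i$.

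If $0<g(t)<\infty$, map the $i$-th fibre into $(0,1)$ by

$$x\mapsto\{g_1(t)+\dots+g_{i-1}(t)+G_i(t,x)-G_i(t,a_i(t)+)\}/g(t).$$

The images are disjoint and cover all but finitely many points. Let $T$ be the inverse map, and let $w$ be $f/\partial_xG_i$ evaluated at $T$. Elsewhere put $T=0$ and $w=1$. Then (2.1) is the substitution rule.

For $d>1$, write $z=(z',x)$ and apply the case $d=1$ with parameters $(t,z')$. This gives $\bar g,\bar T,\bar w$. If the definable set $\{z':\bar g(t,z')=\infty\}$ has an interior point, put $g(t)=\infty$. Otherwise it is a null set, and we replace $\bar g$ by 0 on it. The induction hypothesis applied to $\bar g$ gives $g,T^*,w^*$. By Fubini's theorem, (2.1) holds with

$$T=(T^*,\bar T(t,T^*,u_d)),\qquad w=w^*\,\bar w(t,T^*,u_d).\qquad∎$$

### 2.b. Differentiation

**LEMMA 2.4.** *Every $\beta\in\mathcal B$ is eventually $C^1$, and $\beta'=j\tilde\beta$, where $\tilde\beta\in\mathcal B$ and $j$ is positive, definable and integrable at $\infty$. In particular $\beta'\in\mathcal B$ and $\beta'\to0$.*

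PROOF. First let $\beta=\int w\,du$ be a bounded integral. Take a $C^1$ cell decomposition for $w$, with $t$ as first coordinate, and let $(t_0,\infty)$ be its last interval on the $t$-axis. For $t>t_0$ only the open cells contribute. Each has the form

$$a_i(t,u_1,\dots,u_{i-1})<u_i<b_i(t,u_1,\dots,u_{i-1}),\qquad i=1,\dots,d,$$

with $C^1$ functions $0\le a_i<b_i\le1$. Substitute $u_i=a_i+v_i(b_i-a_i)$. The Jacobian $\prod(b_i-a_i)$ is $C^1$ and at most 1. Adding over the cells gives

$$\beta(t)=\int_{(0,1)^d}\tilde w(t,v)\,dv,$$

where $\tilde w$ is bounded, definable and $C^1$ on $(t_0,\infty)\times(0,1)^d$. In particular, every bounded integral is eventually continuous.

By uniform finiteness, the number of monotonicity intervals of $\tilde w(\cdot,v)$ is bounded in $v$. Hence

$$\int_{t_0}^\infty\int_{(0,1)^d}|\partial_t\tilde w|\,dv\,dt<\infty.\tag{2.2}$$

By Fubini's theorem, $\beta$ is absolutely continuous, with derivative $\int\partial_t\tilde w\,dv$ almost everywhere.

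Apply Lemma 2.3 to $f=|\partial_t\tilde w|$ with $h=\operatorname{sign}\partial_t\tilde w(t,\cdot)$, both extended by zero. This writes the derivative as $j(t)\tilde\beta(t)$, where $\tilde\beta$ is a bounded integral and $j$ is definable with $j\le2^d\int|\partial_t\tilde w|\,dv$. By (2.2), $j$ is integrable, and hence eventually finite. Both factors are eventually continuous, so $\beta$ is eventually $C^1$. If $j$ is eventually zero, take $j=t^{-2}$ and $\tilde\beta=0$ instead.

For $\beta=\Psi(\beta_1,\dots,\beta_k)$, put $j:=\sum j_i$. Then $\beta'=j\sum_i(\partial_i\Psi)(\beta_1,\dots,\beta_k)\,(j_i/j)\,\tilde\beta_i$, and the sum belongs to $\mathcal B$. ∎

PROOF OF THEOREM 2.1. Formula (2.1) with $h=1$ gives $I=g\beta$ with $\beta(\infty)\ge2^{-d}$. Multiplying $g$ by $\beta(\infty)$ proves (i).

For (ii), write $\phi=g\beta$. By Lemma 2.4,

$$\phi'=g'\Big(\beta+\frac{j}{g'/g}\,\tilde\beta\Big).$$

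Since $\log|g|$ is unbounded, $g'/g$ is not integrable, whereas $j$ is. The definable germ $j/(g'/g)$ has a limit, which must therefore be 0. So the bracket belongs to $\mathcal B$ and tends to 1.

Finally, if $g\ne0$ is definable and tends to 0, the same is true of $g'$. So (ii) can be iterated. ∎

### 2.c. Domain of attraction

**THEOREM 2.5.** *A real definable model satisfies (1.1) for some $\gamma\in\mathbb R$ if and only if (1.5) holds. In that case $Q$ is eventually $C^r$ for each $r$, and $Q''/Q'\to\gamma$.*

*If every component of a vector-valued definable model satisfies (1.5), then its affinely normalized componentwise maxima converge jointly to a law with non-degenerate margins.*

PROOF. Under (1.1), the function $U$ (if $x^*=\infty$) or $x^*-U$ (if $x^*<\infty$) is regularly varying; see DE HAAN and FERREIRA (2006), Section 1.2. This gives (1.5).

Conversely, assume (1.5). Put $\tau(t):=t$ if $x^*=\infty$ and $\tau(t):=x^*-1/t$ otherwise. The probability $P(Y>t)=P(X>\tau(t))$ is positive, tends to 0, and is the integral of a non-negative definable function. So it is $\simeq g$ for some $g$.

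The function $Q_0(y):=\tau(g^{\leftarrow}(e^{-y}))$ is definable and increases to $x^*$, and $e^yP(X>Q_0(y))\to1$. By Theorem 2.1(i), this last function belongs to $\mathcal B$. Hence

$$-\log P(X>Q_0(y))=y+\omega(y),\qquad\omega\in\mathcal B,\quad\omega\to0.\tag{2.3}$$

By Lemma 2.4, all derivatives of $\omega$ belong to $\mathcal B$ and tend to 0. With $x=y+\omega(y)$ we obtain, for large $y$,

$$Q(x)=Q_0(y),\qquad Q'(x)=\frac{Q_0'(y)}{1+\omega'(y)}.\tag{2.4}$$

So $Q$ is eventually $C^r$, and $Q''/Q'$ has the same limit $\gamma\in[-\infty,\infty]$ as the definable germ $Q_0''/Q_0'$.

If $\gamma=\infty$, then $Q$ grows faster than every exponential. If $\gamma=-\infty$, then $x^*<\infty$ and $1/(x^*-Q)$ does so. Both contradict (1.5). Thus $\gamma$ is finite and $Q'(x+u)/Q'(x)\to e^{\gamma u}$ locally uniformly. This gives (1.1) with $a=Q'$.

For a vector with components $X^{(i)}$, use the definable norming functions $b_i(t):=Q_{0,i}(\log t)$ and $a_i(t):=Q_{0,i}'(\log t)$. If $1+\gamma_ix_i>0$ for all $i$, then

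$$tP\{X^{(i)}>b_i(t)+a_i(t)x_i\}\to(1+\gamma_ix_i)^{-1/\gamma_i}.$$

Therefore $tP\{X^{(i)}>b_i(t)+a_i(t)x_i\text{ for some }i\}$ is eventually positive and bounded. By Theorem 2.1(i) it converges. So the joint distribution functions of the normalized maxima converge at all such points. The margins converge to continuous laws carried by the intervals $\{1+\gamma_ix_i>0\}$. Hence the sequence of joint laws is tight and has only one limit point. ∎

## 3. Optimal choice of k (first case)

### 3.a. The conditions of higher order

Put $A:=Q''/Q'-\gamma$.

**THEOREM 3.1.** *Let $X$ be a definable model that satisfies (1.5) and is not Pareto-equivalent. Then there is $\theta\in[0,2]$ such that, for every $r\ge0$, the derivative $A^{(r)}$ is eventually non-zero and*

$$\lim_{x\to\infty}\frac{xA^{(r+1)}(x)}{A^{(r)}(x)}=-\theta-r.\tag{3.1}$$

*Moreover $\theta\le1$, unless $\gamma=0$ and $Q'$ has a finite positive limit.*

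REMARK. Every $\theta\in[0,2]$ occurs. Take $X=h(E+3)$ with $E$ standard exponential and $h$ as follows.

| $\theta$ | $0$ | $(0,1)$ | $1$ | $(1,2)$ | $2$ |
|---|---|---|---|---|---|
| $h(y)$ | $e^{y/\log y}$ | $e^{y^{1-\theta}}$ | $y^2$ | $y+y^{2-\theta}$ | $y+\log y$ |

PROOF. Use (2.3) and (2.4), and write $\phi^\flat(y):=\phi(y+\omega(y))$. Since $(\phi')^\flat=(\phi^\flat)'/(1+\omega')$, Theorem 2.1(ii) gives the rule

$$\phi^\flat\simeq g\ \text{ and }\ g\to0\text{ or }\pm\infty\quad\Longrightarrow\quad(\phi')^\flat\simeq g'.\tag{3.2}$$

Put $L(x):=\log Q'(x)-\gamma x$, so that $A=L'$. Define $L_0$ and $A_0$ in the same way from $Q_0$. These two germs are definable and $A_0\to0$. We first show that $A^\flat\simeq A_0$.

*Case 1: $L_0$ is unbounded.* By (2.4),

$$L^\flat=L_0-\gamma\omega-\log(1+\omega').$$

The last two terms belong to $\mathcal B$ and $L_0\to\pm\infty$, so $L^\flat\simeq L_0$. Then (3.2) gives $A^\flat\simeq A_0$.

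*Case 2: $L_0$ is bounded.* Then $Q_0'(y)\sim ae^{\gamma y}$ for some $a>0$. If $\gamma\ne0$, integration and (2.3) show that $F$ is Pareto-equivalent. So $\gamma=0$.

If $D_0(y):=Q_0(y)-ay$ were bounded, it would converge, and (2.3) would give $1-F(t)\sim ce^{-t/a}$. So $D_0\to\pm\infty$, while $D_0'\to0$. For $D(x):=Q(x)-ax$ we have $D^\flat=D_0-a\omega\simeq D_0$. Two applications of (3.2) give $(Q'')^\flat\simeq Q_0''$. Also $(Q')^\flat\simeq Q_0'$ by (2.4). Again $A^\flat\simeq A_0$.

In both cases $A_0\neq0$, and $yA_0'(y)/A_0(y)$ has a limit $-\theta\in[-\infty,0]$. In Case 1, $\theta>1$ would make $A_0$ integrable and $L_0$ bounded. In Case 2, $\theta>2$ would make $D_0'=-\int_y^\infty Q_0''$ integrable and $D_0$ bounded. This proves the bounds on $\theta$.

Suppose that a non-zero definable $h$ tends to 0 and that $yh'/h\to-c$ with $c$ finite. Then $yh'\to0$, and l'Hôpital's rule gives $(yh')'/h'\to-c$, that is, $yh''/h'\to-c-1$. So (3.1) holds for $A_0$, and each $|A_0^{(r)}|$ is regularly varying.

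All the $A_0^{(r)}$ are non-zero and tend to 0, so (3.2) gives $(A^{(r)})^\flat\simeq A_0^{(r)}$ for every $r$. Since $\omega\to0$,

$$A^{(r)}(x)\sim A_0^{(r)}(x),\qquad r=0,1,\dots\tag{3.3}$$

This proves (3.1). ∎

**COROLLARY 3.2.** *Under the assumptions of Theorem 3.1, condition (1.3) holds and $A(\log t)\in\pm\Pi$. If also $\gamma\ge0$ and $x^*>0$, then (1.4) holds.*

REMARK. For $\gamma<0$ and $x^*>0$ one has $R''/R'\to\gamma$, so (1.4) cannot hold as written. The statement about $A$ takes its place.

PROOF. We have $t^{1-\gamma}U'(t)=e^{L(\log t)}$. By (3.1), for fixed $u\neq0$,

$$e^{L(x+u)}-e^{L(x)}\sim u\,e^{L(x)}A(x),\qquad A(x+u)-A(x)\sim uA'(x).$$

This proves the first two claims.

For the last one, take $0<c<x^*$. The variable $\log\max(X,c)$ is a definable model satisfying (1.5), and its function $Q$ eventually equals $R$. Its index is 0, because $R''/R'=Q''/Q'-Q'/Q$ and $Q'/Q\to\max(\gamma,0)$. It is not Pareto-equivalent, since an exponential tail for $\log X$ would be a Pareto tail for $X$. Apply the second claim to this variable. ∎

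### 3.b. Pickands estimator

When the bias dominates, a relative error $o(1)$ in the bias can outweigh the variance. We therefore work with the actual risk

$$M_n(k):=E\min\{1,(\hat\gamma_{n,k}-\gamma)^2\},$$

counting loss 1 when ties leave (1.2) undefined.

**THEOREM 3.3.** *Under the assumptions of Theorem 3.1, let $k_0(n)$ minimize $M_n(k)$ over $\log n\le k\le n/\log n$. Then*

$$k_0(n)\sim\frac{Z(\gamma)}{-2A(\log n)A'(\log n)}=(\log n)^{1+2\theta+o(1)},\qquad M_n(k_0)\sim A^2(\log n).\tag{3.4}$$

*There are constants $d_n$ such that $\sqrt{k_0}\,(\hat\gamma_{n,k_0}-\gamma)-d_n$ converges in law to $N(0,Z(\gamma))$ and*

$$d_n^2/\log n\to Z(\gamma)/(2\theta)\in(0,\infty].$$

REMARK. The balance behind (3.4), and the resulting dominance of the bias, are due to DE HAAN and DEKKERS (1989), Theorem 2.1, under (1.3) and (1.4). Here those hypotheses are derived from the model, which also forces the exponent $1+2\theta$ into $[1,5]$.

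PROOF. All estimates are uniform over the stated range of $k$. Put $x:=\log(n/k)$ and $\ell:=\log2$.

*Expansion of the risk.* By Rényi's representation we may write $X_{(n-j+1,n)}=Q(E_j)$, where $E_j=\sum_{i=j}^n\epsilon_i/i$ and the $\epsilon_i$ are independent standard exponential variables. Put

$$\xi:=(E_k-x,\ E_{2k}-x+\ell,\ E_{4k}-x+2\ell).$$

Then $E\xi=O(1/k)$, $E|\xi|^4=O(k^{-2})$ and $k\operatorname{Cov}(\xi_i,\xi_j)\to2^{1-\max(i,j)}$. By Lyapunov's theorem, $\sqrt k\,\xi$ is asymptotically normal. Moreover $\hat\gamma_{n,k}-\gamma=\Psi_x(\xi)$, where

$$\Psi_x(\xi):=\frac1\ell\log\frac{Q(x+\xi_1)-Q(x-\ell+\xi_2)}{Q(x-\ell+\xi_2)-Q(x-2\ell+\xi_3)}-\gamma.$$

Since $Q''/Q'\to\gamma$, the convergence (1.1) with $a=Q'$ holds locally uniformly together with two derivatives in $u$. So $\Psi_x$ converges in $C^2$ on a small fixed ball, on which $|\Psi_x|\le1$ for large $x$. The limiting gradient at 0 is

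$$\frac{\gamma}{(1-2^{-\gamma})\ell}\,(1,\,-1-2^{-\gamma},\,2^{-\gamma}).$$

Its quadratic form in the limiting covariance matrix equals $Z(\gamma)$.

Put $B(x):=\Psi_x(0)$, which tends to 0. The vector $\xi$ leaves the ball with probability $O(k^{-2})$. Taylor's formula therefore gives

$$M_n(k)=B^2(x)+\frac{Z(\gamma)+o(1)}{k},\tag{3.5}$$

the cross term being $O(|B(x)|/k)$. It also shows that $\sqrt k\,(\hat\gamma_{n,k}-\gamma-B(x))$ converges in law to $N(0,Z(\gamma))$.

*The bias and its derivative.* Let $\mu_y$ be the probability measure on $[-\ell,0]$ with density proportional to $Q'(y+u)$. Differentiating $\log\{Q(y)-Q(y-\ell)\}$ gives

$$B(x)=\frac1\ell\int_{x-\ell}^xm(y)\,dy,\qquad m(y):=\int A(y+u)\,\mu_y(du).$$

Furthermore,

$$m'(y)=\int A'(y+u)\,\mu_y(du)+\operatorname{Var}_{\mu_y}A(y+\cdot).$$

By (3.1) the variance is $O(A'(y)^2)=o(|A'(y)|)$. Hence $B\sim A$ and $B'\sim A'$.

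*Minimization.* Put $s:=-2AA'$. This function is eventually positive and regularly varying with index $-1-2\theta$, and $xs(x)\to0$. Also $(B^2)'\sim-s$. The number $k^*:=Z(\gamma)/s(\log n)$ satisfies $k^*/\log n\to\infty$ and $k^*=o((\log n)^6)$.

For $\log n\le k\le(\log n)^6$ and $\lambda:=k/k^*$, formula (3.5) gives

$$\frac{k^*}{Z(\gamma)}\Big\{M_n(k)-B^2\Big(\log\frac n{k^*}\Big)\Big\}=\frac{1+o(1)}\lambda+(1+o(1))\log\lambda.$$

For larger $k$ the left side tends to infinity uniformly, because $B^2$ is eventually decreasing. The function $1/\lambda+\log\lambda$ has its only minimum at 1. It tends to infinity at both ends, where one of its two terms dominates. Hence $k_0\sim k^*$.

The remaining assertions follow from (3.5) and (3.1), with $d_n:=\sqrt{k_0}\,B(\log(n/k_0))$. ∎

## 4. Optimal choice of k (second case)

In this section $X=\varphi(W)$, where $W$ has density $pe^{-q}$ and the functions $\varphi$, $p\ge0$ and $q\ge0$ are subanalytic. This covers all semialgebraic functions of finitely many independent normal, exponential and uniform variables. Gamma, beta and Student variables with rational parameters may be included.

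**THEOREM 4.1.** *Suppose that such a model satisfies (1.5) and has $\gamma\ne0$. Then $P(Y>t)\sim c\,t^{-1/|\gamma|}(\log t)^j$ for some $c>0$ and some integer $j\ge0$.*

*(i) If $j\ge1$, Theorem 3.3 applies and $k_0(n)\sim Z(\gamma)(\log n)^3/(2\gamma^2j^2)$.*

*(ii) If $j=0$, let $f_Y$ be the density of $Y$ near $\infty$. Then*

$$t^{1+1/|\gamma|}f_Y(t)-c/|\gamma|$$

*is either asymptotic to $c_1t^{-a}(\log t)^i$, with $c_1\ne0$, $a>0$ rational and $i\ge0$ an integer, or is $O(t^{-N})$ for every $N$.*

REMARK. The first alternative in (ii) gives the hypothesis of Theorem 3.1 (for $\gamma>0$) or Theorem 3.3 (for $\gamma<0$) of DE HAAN and DEKKERS (1989). Expansions in powers and logarithms are familiar for integrals of this kind, and the proof below uses standard methods.

We do not obtain an analogue of (ii) for general definable models. The densities proportional to $t^{-2}\{2+w(t,u)\}$ on $(1,\infty)\times(0,1)^d$, with $|w|\le1$, show the obstacle: one would have to rule out oscillation of signed bounded integrals. This is related to van den Dries' question whether parametric integrals are o-minimal; see KAISER and RUPPERT (2017).

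PROOF. A *constructible* function is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. A parametric integral of a constructible function that converges absolutely for all parameter values is constructible (CLUCKERS and MILLER (2011), Theorem 1.3). We have

$$P(Y>t)=\int_0^\infty e^{-s}V(t,s)\,ds,\qquad V(t,s):=\int_{\{\varphi>\tau(t),\ q<s\}}p(z)\,dz.$$

Since $\int_{\{q<s\}}p\le e^s$, this integral and $V$ are constructible. So $V$ is bounded by a polynomial in $s$, uniformly in $t$.

Say that $h(t,s)$ *has an expansion* if for every $N$ there is an $S$ such that, as $t\to\infty$,

$$h(t,s)=\sum c_{a,i}(s)\,t^{-a}(\log t)^i+O(t^{-N})\quad\text{uniformly for }S\le s\le(\log t)^2.$$

Here the sum is finite, $a$ is rational, $i\ge0$ is an integer, and the coefficients are continuous and polynomially bounded on $[S,\infty)$. This property is preserved by sums and products.

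Let $h$ be subanalytic. By the subanalytic preparation theorem (CLUCKERS and MILLER (2011), Theorem 2.4 to Lemma 2.6), there are integers $\nu\ge1$ and $k_1$ such that, for each $s$ and all sufficiently large $t$,

$$h(t,s)=\sum_{k\ge k_1}c_k(s)t^{-k/\nu}.$$

Each $c_k$ is subanalytic. So is the threshold $t_N(s)$ beyond which the remainder after the terms $k\le N\nu$ is at most $t^{-N}$ in absolute value. These functions are continuous and polynomially bounded for large $s$. Thus $t_N(s)<t$ for $S\le s\le(\log t)^2$ and $t$ large, and $h$ has an expansion.

If $h>0$, the same reasoning applies to $1/h$. So the index of the first non-zero coefficient of $h$ is bounded, and hence constant for large $s$. Factoring out this term and using Taylor's formula shows that $\log h$ has an expansion. Therefore $V$ has one.

Given $N$, split the integral over $s$ at $S$ and at $(\log t)^2$. The first part is constructible in $t$, because $e^{-s}$ is subanalytic on $[0,S]$. The last part is $O(t^{-N})$. In the middle part we integrate the expansion, and extend the integrals of its coefficients to $\infty$ at a cost of $O(t^{-N})$. This gives

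$$P(Y>t)=P_N(t)+O(t^{-N}),$$

where $P_N$ is a finite linear combination of terms $t^{-a}(\log t)^i$. All exponents $a$ are positive, since $P_N\to0$.

By Theorem 2.1 the remainder has a bounded second derivative. Taylor's formula with step $t^{-N/2}$ shows that its first derivative is $O(t^{-N/2})$. So the expansions may be differentiated.

Since $P(Y>t)$ is regularly varying with index $-1/|\gamma|$, its leading term is as stated. If $j=0$, all further terms have larger exponents $a$. The two alternatives in (ii) correspond to whether or not such a term exists.

If $j\ge1$, then $F$ is not Pareto-equivalent. We have $Q'\sim\gamma Q$ for $\gamma>0$ and $Q'\sim|\gamma|(x^*-Q)$ for $\gamma<0$. Inverting the leading term therefore gives $L(x)=\gamma j\log x+O(1)$. By (3.3), $xA(x)$ has a limit, which must be $\gamma j$. So $\theta=1$, and (3.4) gives (i). ∎

## 5. Applications

In the first two examples a rough estimate of $\log(1-F)$ suffices to find $k_0(n)$. Such an estimate passes to $Q_0$ by (2.3). It can be differentiated because $Q_0$ is definable, and the result passes back to $A$ by (3.3). All three examples have $\gamma=0$, and $Z(0)=3/\{4(\log2)^4\}$.

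*Homogeneous functions of normal vectors.*

Let $W$ be a standard normal vector. Let $h$ be continuous, definable and positively homogeneous of degree $m>0$, $m\ne2$, with maximum $\hat h>0$ on the unit sphere. Then $h(z)\le\hat h|z|^m$ everywhere, and for each $\varepsilon>0$ we have $h(z)\ge(\hat h-\varepsilon)|z|^m$ on an open cone. Hence

$$-\log P(h(W)>t)\sim\tfrac12(t/\hat h)^{2/m}.$$

So $Q_0(y)\sim\hat h(2y)^{m/2}$ and $A(x)\sim(m-2)/(2x)$. Conditions (1.3) and (1.4) hold, and

$$k_0(n)\sim\frac{2Z(0)}{(m-2)^2}(\log n)^3.$$

No smoothness or non-degeneracy is needed at the maximizers of $h$. The result covers determinants, largest singular values, and rectifier networks with normal weights and no bias terms, whenever the degree is not 2. For the normal law itself ($m=1$), the order $(\log n)^3$ agrees with DE HAAN and DEKKERS (1989), although the constant printed there is different.

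*Sums and differences of lognormal variables.*

Let $X=\sum_ia_ie^{W_i}$, where $W$ is normal with any non-singular covariance matrix, $a_1>0$, and the other coefficients are arbitrary. A union bound controls $P(X>t)$ from above. The probability of a unit box at $(\log t+C,0,\dots,0)$ controls it from below.

Thus $-\log P(X>t)/(\log t)^2$ stays between two positive constants. By Theorem 2.1 it has a limit $c$. Then $\log Q_0(y)\sim\sqrt{y/c}$ and $A(x)\sim1/(2\sqrt{cx})$. Conditions (1.3) and (1.4) hold, and

$$k_0(n)\sim4cZ(0)(\log n)^2.$$

*Gamma distribution.*

For shape $\alpha\ne1$ and unit scale, $Q_0(y)-y\sim(\alpha-1)\log y$. This is Case 2 in the proof of Theorem 3.1, and $A(x)\sim(1-\alpha)/x^2$. Therefore

$$k_0(n)\sim\frac{Z(0)}{4(\alpha-1)^2}(\log n)^5,$$

which attains the largest exponent allowed by Theorem 3.3.
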